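# On Synchronization over Directed Switching Topologies: A Short Proof of the Subspace Criteria with Carried Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Ma, Yu and Wang gave two criteria for synchronization over directed, jointly connected switching graphs with a dwell time. The one for linear systems is an inequality between gains and decay rates. The one for nonlinear systems assumes bounded gains, a projected Lipschitz condition and strong coupling. The gains depend on upper bounds for the components of the error. We prove both criteria with these bounds carried from each switching interval to the next, as the recursion in the original proof requires. A three-agent example shows that both criteria fail if the bounds may be reset at every switch. Our proof estimates the whole error once, on the last interval of each connectivity window, and needs no Lyapunov function or normal form of the graph. In the nonlinear case we also replace the assumption on the gains by a condition on the Laplacian kernels.

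**Index Terms.** Synchronization, directed switching topology, joint connectivity, linear system, Lipschitz-type nonlinear system.

## I. Introduction

Whether diffusively coupled systems synchronize depends on their own dynamics, on the coupling and on the graph. For single integrators it suffices that the union of the graphs over each time window contains a directed spanning tree [2]. Unstable agents are harder to handle, because they drift apart while the graph is disconnected.

One approach compares this drift with the contraction produced by the coupling. It gives synchronization when the instability is weak, both for fully coupled linear systems [3] and for Lipschitz systems [4]. Strong coupling alone does not remove this restriction [5].

A second approach works with subspaces determined by the Laplacians. Examples are the analysis of marginally stable systems in [6] and the use of products of orthogonal kernel projections for undirected graphs in [7], [8]. For directed graphs, Qin, Ma, Yu and Wang [1] split the error space into subspaces of the Laplacian ranges and attach a gain and a rate to each subspace on each interval. Their main results are Theorem 1 (linear systems) and Theorem 4 (nonlinear systems). The proofs transfer estimates between decompositions. The nonlinear proof also uses reaches, Frobenius normal forms and weighted Lyapunov functions. We know of no other proof of these results.

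In this paper we observe that the explicit gain of [1] already contains the norm of the whole error, for at least one subspace on every interval. No estimate therefore has to be transferred to a component. The contributions are as follows.

1. We prove [1, Theorem 1] and [1, Theorem 4] by one short argument, without assuming periodic switching, stabilizability or a separate Lipschitz condition. One convention left implicit in [1] has to be fixed: the upper bounds entering the gains are carried across switches (Definition 1). If they may be reset, both statements are false (Example 1).
2. As in [1], the gains depend on the trajectory. Under joint connectivity and the projected Lipschitz condition, we show that strong coupling suffices without any assumption on gains if the kernel projection of each graph preserves the common kernel of the earlier graphs in its window (Theorem 3).

Section II states the problem and Section III gives two elementary lemmas. Section IV treats a single interval and defines the gains. Section V proves the two criteria, Section VI proves Theorem 3, and Section VII concludes.

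*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathbf 1$ is the all-ones vector, and $\otimes$ is the Kronecker product. Kernel and range are written $\mathrm{Ker}$ and $\mathrm{Ran}$.

## II. Graph Theory and Problem Formulation

### A. Graph and Matrix Theory Notions

A directed graph on $N\ge2$ nodes with weights $a_{ij}\ge0$ has the Laplacian $L$ defined by $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$. We quote one standard fact [2]: if the graph contains a directed spanning tree, then $0$ is an algebraically simple eigenvalue of $L$.

The graph switches within a finite family. Time is divided into *windows* $[t_k,t_{k+1})$ of length at most $T_{\max}$, with $t_0=0$. Each window is divided at instants
$$t_k=s_0<s_1<\dots<s_m=t_{k+1},\qquad \tau_j=s_{j+1}-s_j\ge T_{\min}>0,$$
and the Laplacian equals $L_j$ on $[s_j,s_{j+1})$. We suppress the dependence on $k$. Since $m\le T_{\max}/T_{\min}$, only finitely many sequences $(L_0,\dots,L_{m-1})$ occur.

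### B. System Model and Problem of Interest

The linear and the nonlinear network are
$$\dot x_i=Ax_i+\phi BK\sum_{l}a_{il}(t)(x_l-x_i),\tag{1}$$
$$\dot x_i=f(x_i)+\phi\,\Gamma\sum_{l}a_{il}(t)(x_l-x_i),\tag{2}$$
where $x_i\in\mathbb R^n$, $\phi>0$, $f$ is continuous and $\Gamma$ is positive diagonal. Let $x$ and $\mathbf F(x)$ stack the vectors $x_i$ and $f(x_i)$. The error
$$e=Ex,\qquad E=\Delta\otimes I_n,\qquad \Delta=[\,\mathbf 1\;\;{-I_{N-1}}\,],$$
stacks the differences $x_1-x_i$. Synchronization means $e(t)\to0$.

**Assumption 1.** The union of the graphs in each window contains a directed spanning tree.

Define $\tilde L_j$ by $\Delta L_j=\tilde L_j\Delta$. The spectrum of $\sum_j\tilde L_j$ is that of $\sum_jL_j$ with one zero removed, so $\sum_j\tilde L_j$ is invertible. Hence there is a decomposition into nonzero subspaces
$$\mathbb R^{n(N-1)}=S_1\oplus\dots\oplus S_d$$
in which every $S_i$ lies in some $\mathrm{Ran}(\tilde L_j\otimes I_n)$. For instance, choose a basis of $\mathbb R^{N-1}$ among the columns of the $\tilde L_j$ and tensor its lines with $\mathbb R^n$.

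Fix any such decomposition for each sequence of Laplacians. Mark some pairs $(i,j)$ with $S_i\subset\mathrm{Ran}(\tilde L_j\otimes I_n)$ as *active*, at least one for each $i$. In [1, Theorem 1], all such pairs are marked.

Write $e=\sum_ie_i$ with $e_i\in S_i$, and fix $\kappa\ge1$ such that $\|e_i\|\le\kappa\|e\|$ in all these decompositions. The constant used in [1] is $\max_i\|D_iT^{-1}\|\,\|T\|$, where $T$ is an adapted basis matrix and $D_i$ selects the $i$-th block of coordinates. It qualifies because $e_i=TD_iT^{-1}e$.

## III. Technical Lemmas

Both lemmas in this section are standard. For the first, compare [9]. The second is Grönwall's inequality for a seminorm, in the spirit of semi-contraction theory [10]. All lemmas are proved in the appendices.

**Lemma 1.** For every Laplacian $L$ we have $\mathbb R^N=\mathrm{Ker}\,L\oplus\mathrm{Ran}\,L$. As $t\to\infty$, $\exp\{-Lt\}$ converges exponentially to the projection $P$ onto $\mathrm{Ker}\,L$ along $\mathrm{Ran}\,L$.

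**Lemma 2.** Let $p$ be a seminorm such that, for all $x$ and all $t\ge0$,
$$p(\exp\{Gt\}x)\le c\exp\{-\mu t\}\,p(x),\qquad p(\mathbf F(x))\le\rho\,p(x).$$
Then every solution of $\dot x=Gx+\mathbf F(x)$ satisfies
$$p(x(t))\le c\exp\{(c\rho-\mu)(t-s)\}\,p(x(s)),\qquad t\ge s.$$

Let $P_j$ be the projection belonging to $L_j$, and put
$$M_j=(I-P_j)\otimes I_n,\qquad \delta_j=EM_jx.$$
Then $\delta_j$ is the component of $e$ in the range of $\tilde L_j\otimes I_n$ along its kernel. The matrix $M_j$ is the matrix $M_{\sigma(t)}$ of [1], because the projection built there from reaches has range $\mathrm{Ker}\,L_j$ and annihilates $\mathrm{Ran}\,L_j$.

## IV. Evolution of Systems over a Single Interval

Put $z^i_j=\delta_j$ if $(i,j)$ is active, and $z^i_j=e$ otherwise. The criteria are stated in terms of constants $\psi^i_j>0$ and $\lambda^i_j$ such that
$$\|z^i_j(t)\|\le\psi^i_j\exp\{\lambda^i_j(t-s_j)\}\,\|z^i_j(s_j)\|,\qquad s_j\le t\le s_{j+1}.\tag{3}$$

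### A. Linear System

Since $P_j$ commutes with $L_j$, both $e$ and $\delta_j$ solve
$$\dot z=(I\otimes A-\phi\tilde L_j\otimes BK)z.\tag{4}$$
Constants satisfying (3) therefore exist, and we allow any choice. In the notation of [1], they are $(\upsilon^1,\xi^1)$ for active pairs and $(\Theta(\upsilon^2),\xi^2)$ for the others.

### B. Lipschitz-Type Nonlinear System

The projected Lipschitz condition of [1] is
$$\|M_j\mathbf F(x)\|\le\rho\,\|M_jx\|\quad\text{for all $x$ and all graphs that occur.}\tag{5}$$

On the $j$-th interval, (2) reads $\dot x=G_jx+\mathbf F(x)$ with $G_j=-\phi L_j\otimes\Gamma$. On the $r$-th coordinates of the agents, $\exp\{G_jt\}$ acts as $\exp\{-\phi\Gamma_{rr}L_jt\}$. Lemma 1 thus gives $c,a>0$, independent of $\phi$ and of the graph, such that
$$\|\exp\{G_jt\}\|\le c,\qquad\|\exp\{G_jt\}M_j\|\le c\exp\{-a\phi t\},\qquad t\ge0.\tag{6}$$

**Lemma 3.** Under Assumption 1 and (5), $f$ is $\rho$-Lipschitz. There are $\psi,a,b>0$, independent of $\phi$, such that on $[s_j,s_{j+1}]$ every solution of (2) satisfies
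$$\|\delta_j(t)\|\le\psi\exp\{(b-a\phi)(t-s_j)\}\|\delta_j(s_j)\|,$$
$$\|e(t)\|\le\psi\exp\{b(t-s_j)\}\|e(s_j)\|.$$
The first estimate also holds with $M_jx$ in place of $\delta_j$.

For (2) we accordingly take $\psi^i_j=\psi$, with $\lambda^i_j=b-a\phi$ for active pairs and $\lambda^i_j=b$ for the others.

### C. The Gains

The gain $h^i_j$, written $\hbar^i_\sigma(\psi^i_\sigma)$ in [1], refers to an upper bound $u^i_j$ for the $i$-th component at time $s_j$. It is described there in two ways. In [1, Remark 2] it is given by the formula
$$h^i_j=\kappa'\,\psi^i_j\max_l\frac{\|z^i_j(s_j)\|}{u^l_j},\tag{7}$$
where $\kappa'\ge1$ depends only on the relevant decomposition and the maximum includes $l=i$. In [1, Lemma 3] and the proof of [1, Theorem 1], it is a factor for which $h^i_j\exp\{\lambda^i_j(t-s_j)\}u^i_j$ bounds the component at time $t$. We admit both descriptions.

**Definition 1.** Fix a solution and a window. Positive numbers $h^i_j$ generate the *carried bounds*
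$$u^i_0=\kappa\|e(t_k)\|,\qquad u^i_{j+1}=h^i_j\exp\{\lambda^i_j\tau_j\}\,u^i_j.\tag{8}$$
They are *admissible gains* if, for each $j$, at least one of the following holds:

- **(F)** $h^i_ju^i_j\ge\psi^i_j\|z^i_j(s_j)\|$ for all $i$;
- **(C)** $u^i_{j+1}\ge\|e_i(s_{j+1})\|$ for all $i$.

**Remark 1.** Formula (7) implies (F), and the second description implies (C). Admissible gains always exist, since (F) only asks that each gain in turn be large enough.

Recursion (8) is the one by which [1] multiplies its interval estimates. Gains computed from bounds smaller than the carried ones are also admissible, because increasing the bounds preserves (F) and (C). The definition only forbids enlarging a bound at a switch without including that factor in the gain.

## V. Synchronization under Joint Connectivity Condition

### A. Inter-Connected Linear Systems

**Theorem 1** (cf. [1, Theorem 1]). *Let Assumption 1 hold and let $0<\gamma<1/(d\kappa)$. Suppose that a solution of (1) has, on every window with $k\ge1$, admissible gains such that*
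$$\sum_{j=0}^{m-1}\big(\ln h^i_j+\lambda^i_j\tau_j\big)<\ln\gamma,\qquad i=1,\dots,d.\tag{9}$$
*Then $e(t)\to0$ exponentially. For gains satisfying (F), $\gamma<1/\kappa$ suffices.*

*Proof.* By (8) and (9), $u^i_m\le\gamma\kappa\|e(t_k)\|$ for every $i$. Consider the last interval, $j=m-1$.

If (C) holds there, then $\|e(t_{k+1})\|\le\sum_iu^i_m\le d\gamma\kappa\|e(t_k)\|$.

Suppose that (F) holds. There is an index $i$ with $z^i_j=e$. Indeed, any inactive index will do. If all indices are active, then $\tilde L_j$ is invertible, so $\tilde L_j\Delta P_j=\Delta L_jP_j=0$ gives $\Delta P_j=0$ and $\delta_j=e$. For this index, (3) and (F) give
$$\|e(t_{k+1})\|\le\psi^i_j\exp\{\lambda^i_j\tau_j\}\|e(s_j)\|\le h^i_j\exp\{\lambda^i_j\tau_j\}u^i_j=u^i_m\le\gamma\kappa\|e(t_k)\|.$$

In both cases $\|e\|$ contracts over each window by a fixed factor less than one. Within a window it grows by at most a fixed factor, because (4) has bounded coefficients and the window has length at most $T_{\max}$. ∎

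The threshold in [1] is $\gamma<1/(N\kappa)$. Theorem 1 covers it, since subspaces built from the ranges of the $\tilde L_j$ in $\mathbb R^{N-1}$ have $d\le N-1$. The stabilizability assumed in [1] helps in choosing $K$ so that (9) holds, but the implication does not need it.

The next example shows why the bounds must be carried. Its mechanism, the limited contraction of alternating projections, is known from [7], [8]; see also [5].

**Example 1.** Take $N=3$, $n=1$, $A=2$ and $B=K=1$. This is also system (2) with $f(x)=2x$ and $\Gamma=1$, and (5) holds. Alternate the undirected edges $\{1,2\}$ and $\{1,3\}$, each with weight $1/2$ and for unit time. Then
$$\tilde L_0=\begin{bmatrix}1&0\\ 1/2&0\end{bmatrix},\qquad\tilde L_1=\begin{bmatrix}0&1/2\\0&1\end{bmatrix}$$
are projections, with ranges $S_1=\mathrm{span}\{(2,1)\}$ and $S_2=\mathrm{span}\{(1,2)\}$. With $\varepsilon=\exp\{-\phi\}$ and $\eta=(1-\varepsilon)/2$, one period multiplies $e$ by
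$$\exp\{4\}\begin{bmatrix}1&-\eta\\0&\varepsilon\end{bmatrix}\begin{bmatrix}\varepsilon&0\\-\eta&1\end{bmatrix}.$$
The trace is $\exp\{4\}(2\varepsilon+\eta^2)>\exp\{4\}/4$, so the spectral radius exceeds $\exp\{4\}/8>1$. The network fails to synchronize for every $\phi$.

Estimate (3) holds with $(\psi^i_j,\lambda^i_j)=(1,2-\phi)$ for active pairs and $(2,2)$ for the others. Suppose that the bounds are reset to $u^i_j=\kappa\|e(s_j)\|$ at each switch. Then (7) gives gains at most a constant $H$, independent of $\phi$ and of the solution. The left side of (9) is at most $2\ln H+4-\phi$, which tends to $-\infty$. With reset bounds, both Theorem 1 and Theorem 2 below would therefore be false.

**Remark 2.** In Example 1, the vector $(0,1)\in\mathrm{Ker}\,\tilde L_0$ has a nonzero $S_1$-component, which does not decay although $S_1=\mathrm{Ran}\,\tilde L_0$. Thus decay of $\delta_j$ does not imply decay of the active components $e_i$. The proof in [1] uses that implication, whereas the proof above does not.

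### B. Inter-Connected Nonlinear Systems

The following is the uniform boundedness hypothesis [1, Assumption 4], stated for carried bounds.

**Assumption 2.** For some $\psi,a,b$ as in Lemma 3, there are $H\ge1$ and $\phi_0$ such that, whenever $\phi\ge\phi_0$, every solution of (2) has admissible gains $h^i_j\le H$ on every window.

**Theorem 2** (cf. [1, Theorem 4]). *Under Assumptions 1 and 2 and condition (5), system (2) synchronizes exponentially whenever $\phi\ge\phi_0$ and*
$$a\phi T_{\min}>\frac{T_{\max}}{T_{\min}}\ln H+bT_{\max}+\ln(2d\kappa).$$

*Proof.* Each index is active at least once in each window. Hence
$$\sum_j\big(\ln h^i_j+\lambda^i_j\tau_j\big)\le\frac{T_{\max}}{T_{\min}}\ln H+bT_{\max}-a\phi T_{\min},$$
and (9) holds with $\gamma=1/(2d\kappa)$. The contraction step in the proof of Theorem 1 uses the dynamics only through (3), so $\|e(t_{k+1})\|\le\frac12\|e(t_k)\|$. Lemma 3 bounds the growth within a window. ∎

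**Remark 3.** Assumption 2 does not depend on our particular constants. Suppose that bounded admissible gains exist for arbitrary positive $\psi,a,b$, such as those of [1]. Decrease $a$, increase $b$, and multiply $\psi$ and all gains by a common large factor. The carried bounds only increase, so the gains stay admissible, and the estimates of Lemma 3 become valid.

In the nonlinear case, [1] works in a complement of the synchronization manifold in $\mathbb R^{nN}$. We read its bounds as referring to the part of $x$ in that complement, which is the quantity that [1, Section IV-B] sets out to contract. The map $E$ identifies the complement with our error space and changes the gains only by constant factors.

Assumption 2 is a condition on trajectories. The next result replaces it by a condition on the graphs. Within a window, put
$$V_0=\mathbb R^N,\qquad V_{j+1}=V_j\cap\mathrm{Ker}\,L_j.$$

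**Theorem 3.** *Let Assumption 1 and (5) hold. Suppose that $P_jV_j\subset V_j$ for every $j$ in every window, as is the case when the $P_j$ commute. Then (2) synchronizes exponentially for all sufficiently large $\phi$.*

**Example 2.** As in [1, Example 5], alternate a graph with edges $1\to2$, $2\to4$ and a graph with edges $1\to3$, $3\to4$. Then
$$P_0v=(v_1,v_1,v_3,v_1),\qquad P_1v=(v_1,v_2,v_1,v_1),$$
and these projections commute. Each block of $M_jx$ is either zero or of the form $x_l-x_1$, so (5) holds for every globally Lipschitz $f$. Theorem 3 applies to all such $f$.

## VI. Proof of Theorem 3

We compare the strongly coupled flow with the kernel projection, an idea used for linear systems in [7], [8]. Below, $C$ denotes constants independent of $\phi$, the window and the solution. We use the fact that, in finite dimension, a seminorm $q$ vanishing on the kernel of a seminorm $p$ satisfies $q\le Cp$.

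Fix an interval, and let $y$ solve (2) on it with $y(s_j)=(P_j\otimes I_n)x(s_j)$. Lemma 3 gives $M_jy\equiv0$. Hence $G_jy=0$ and $\dot y=\mathbf F(y)$.

The difference $w=x-y$ starts at $M_jx(s_j)$, whose norm is at most $C\|e(t_k)\|$ by the fact above and Lemma 3. Variation of constants, (6) and the Lipschitz property give
$$\|w(t)\|\le C\exp\{-a\phi(t-s_j)\}\|e(t_k)\|+CW(t),\qquad W(t)=\int_{s_j}^t\|w(\theta)\|\,d\theta.$$
The left side equals $\dot W$. Integrating gives $W\le C\|e(t_k)\|/\phi$ on the interval. Since $\tau_j\ge T_{\min}$, substituting back yields
$$\|w(s_{j+1})\|\le C\|e(t_k)\|/\phi.\tag{10}$$

Let $p_j(x)=\sum_{l<j}\|M_lx\|$. This seminorm has kernel $V_j\otimes\mathbb R^n$. The hypothesis gives $P_jV_j\subset V_{j+1}$, so
$$p_{j+1}(y(s_j))\le Cp_j(x(s_j)).$$
By (5), Lemma 2 applies to $y$ with $G=0$ and $p=p_{j+1}$. Together with (10), it gives
$$p_{j+1}(x(s_{j+1}))\le Cp_j(x(s_j))+C\|e(t_k)\|/\phi.$$

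Now $p_0=0$, $m$ is bounded, and $V_m=\mathrm{span}\{\mathbf 1\}$ by Assumption 1. Therefore
$$\|e(t_{k+1})\|\le Cp_m(x(t_{k+1}))\le C\|e(t_k)\|/\phi.$$
This is a contraction for large $\phi$, and Lemma 3 bounds the growth within a window. ∎

## VII. Conclusion

When the upper bounds are carried across switches, both main criteria of [1] follow from one estimate on the last interval of each window. The rates in the nonlinear case come from Grönwall's inequality applied to two seminorms. When the bounds may be reset, the criteria fail already for three scalar agents. For nonlinear systems satisfying the projected Lipschitz condition, the inclusions $P_jV_j\subset V_j$ are a checkable substitute for bounded gains.

## Appendix A: Proof of Lemma 1

Choose $\nu>0$ no smaller than any diagonal entry of $L$. Then $R=I-L/\nu$ is row-stochastic. So is $\exp\{-Lt\}=\exp\{-\nu t\}\exp\{\nu tR\}$ for $t\ge0$, and it is therefore bounded. This excludes nontrivial Jordan blocks of $L$ at zero and gives the direct sum.

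The eigenvalues of $L$ have the form $\nu(1-\omega)$ with $|\omega|\le1$, so the nonzero ones have positive real part. Thus $\exp\{-Lt\}$ is the identity on $\mathrm{Ker}\,L$ and decays exponentially on $\mathrm{Ran}\,L$. ∎

## Appendix B: Proof of Lemma 2

Put $g(t)=\exp\{\mu(t-s)\}p(x(t))$. Applying $p$ to the variation-of-constants formula gives
$$g(t)\le c\,g(s)+c\rho\int_s^tg(\theta)\,d\theta.$$
Grönwall's inequality gives the claim. ∎

## Appendix C: Proof of Lemma 3

By Assumption 1 some $L_j$ is nonzero, so $I-P_j$ has a nonzero column $v$, say the $l$-th. Give agent $l$ the state $y$ and all other agents the state $y'$. Then
$$M_jx=v\otimes(y-y'),\qquad M_j\mathbf F(x)=v\otimes(f(y)-f(y')).$$
By (5), $f$ is $\rho$-Lipschitz. In particular, solutions exist for all time and $\|E\mathbf F(x)\|\le\rho\|Ex\|$.

Now let $j$ be arbitrary. The projection $M_j$ commutes with $G_j$. By (5) and (6), Lemma 2 applies to $p(x)=\|M_jx\|$ with $\mu=a\phi$, which proves the estimate for $M_jx$. Since $M_j$ annihilates $\mathrm{Ker}\,E$, the map $E$ is injective on $\mathrm{Ran}\,M_j$. The estimate therefore passes to $\delta_j=EM_jx$ with a larger $\psi$.

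Finally, $\exp\{G_jt\}$ fixes $\mathbf 1\otimes x_1\in\mathrm{Ker}\,E$, and $\|x-\mathbf 1\otimes x_1\|=\|Ex\|$. Hence $\|E\exp\{G_jt\}x\|\le c\|E\|\,\|Ex\|$. Lemma 2 with $p(x)=\|Ex\|$ and $\mu=0$ proves the estimate for $e$. Take for $\psi$ and $b$ the largest of the finitely many constants obtained. ∎
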